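# Limits of the Davis–Yin and Ogura–Yamada Coefficients in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averagedness coefficients govern the convergence of splitting methods. Huang, Ryu, and Yin proved that the Davis–Yin coefficient for three-operator splitting and the Ogura–Yamada coefficient for compositions are tight in Hilbert space. In this paper, we show how far these results extend without an inner product. For every real normed space $X$ that is not an inner product space, we construct linear problems on $X^m$ on which Davis–Yin splitting diverges for every relaxation parameter, although both reflected resolvents are isometries and the forward step $I-2\beta C$ is a strict contraction. Such a problem exists for each large even $m$ and each stepsize $\gamma\ge K\beta/m^2$, where $K$ depends on $X$. For this family of problems, the order $m^{-2}$ is tight when $X$ is finite-dimensional and the contraction factor is fixed close to $1$. On $\ell_p$ with $p\neq2$, a single problem has divergent orbits for all stepsizes and relaxation parameters. For compositions in dimension at least two, we show that the best coefficient exceeds the Ogura–Yamada value by at least a constant times $(C_{\rm NJ}(X)-1)^2$, where $C_{\rm NJ}$ is the von Neumann–Jordan constant. The exponent $2$ is tight.

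## 1. Introduction

The definition of an averaged operator requires only a norm, and averaged iterations with a fixed point have vanishing residuals in every normed space [11]. The best known averagedness coefficients, however, are computed with an inner product. Ogura and Yamada [15] found the coefficient for a composition of two averaged operators (see also [4]), and Davis and Yin [5] found the coefficient for their three-operator splitting. Using the scaled relative graph (SRG) of Ryu, Hannah, and Yin [16], Huang, Ryu, and Yin [10] proved that neither number can be lowered in Hilbert space.

This leaves the question of whether the hypothesis on the space can be weakened, perhaps at the price of a larger coefficient. There is reason for optimism. Davis–Yin splitting combines Douglas–Rachford splitting and forward-backward splitting, and both are averaged in every normed space once the resolvents and the forward step are averaged.

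In this paper, we show that the combination fails. From any norm that does not come from an inner product, however close to one, we build a problem on a product space on which Davis–Yin splitting diverges. The composition coefficient deteriorates more gently, and we find the exact order of the smallest possible loss. Section 2 fixes the setting. Section 3 treats Davis–Yin splitting, and Section 4 treats compositions.

### 1.1 Contribution and prior work

Our main contribution is the construction of Theorem 1, together with the matching bound of Theorem 2 and Corollaries 1 and 2. The second contribution is the tight quadratic lower bound of Theorem 3.

Work after [10] enlarged the Davis–Yin stepsize range [1], obtained contraction factors through the SRG [14], and studied compositions in more detail [9, 19], in the Hilbert space setting. In Banach spaces, the closest result is the composition coefficient $\theta_1+\theta_2-\theta_1\theta_2$, for which we refer to Bërdëllima and Steidl [2]. Davydov, Jafarpour, Proskurnikov, and Bullo [6] prove convergence of two-operator splittings for non-Euclidean norms. Theorem 1 is an obstruction to extending such results to three operators. Characterizations of inner product spaces by conditions on pairs of vectors are classical [7, 12, 17], but we know of none that yields Theorem 1 or the estimate of Theorem 3.

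Several of our tools are standard. Step 1 in the proof of Theorem 1 resembles the theorem of the alternative for common quadratic Lyapunov functions [18], and Step 3 is first-order perturbation theory for a multiple eigenvalue [13]. The exponent in Theorem 3 reflects a computation in [10], which shows that the SRG of the composition class has fourth-order contact with the Ogura–Yamada circle.

## 2. Preliminaries

Write $X$ for a real normed space of dimension at least two, and call $X$ *Euclidean* if its norm comes from an inner product. For $\theta\in(0,1)$, an operator $T\colon X\to X$ is *$\theta$-averaged* if $T=(1-\theta)I+\theta N$ with $N$ nonexpansive. It is then also averaged with every larger coefficient.

For $\beta>0$, write $\mathcal C_\beta(X)$ for the class of operators $C\colon X\to X$ such that $I-2\beta C$ is nonexpansive. In a Hilbert space, these are exactly the $\beta$-cocoercive operators.

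If $x\ne0$ and $\|u\|\le\|x\|$, the Hahn–Banach theorem gives a linear operator $N$ with $\|N\|\le1$, $Nx=u$, and range $\mathbb Ru$. We call it a *rank-one contraction from $x$ to $u$*.

Define

$$
\delta(X)=\sup_{(v,w)\ne(0,0)}\frac{\|v+w\|^2+\|v-w\|^2}{2\|v\|^2+2\|w\|^2}-1,
$$

so that $1+\delta(X)$ is the von Neumann–Jordan constant [3].

**Fact 1** ([12]). *We have $0\le\delta(X)\le1$, and $\delta(X)=0$ if and only if $X$ is Euclidean.*

**Fact 2** (Proposition 3.5 of [2]). *The composition of a $\theta_1$-averaged and a $\theta_2$-averaged operator is $(\theta_1+\theta_2-\theta_1\theta_2)$-averaged.*

With $J_A=(I+A)^{-1}$, the Davis–Yin splitting (DYS) operator and its relaxed iteration are

$$
T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}),\qquad z^{j+1}=(1-\lambda)z^j+\lambda Tz^j. \tag{1}
$$

**Fact 3** (Proposition 2.1 of [5]). *In a Hilbert space, let $A,B$ be maximal monotone, $C$ be $\beta$-cocoercive, and $\gamma\in(0,2\beta)$. Then $T$ is $\frac{2\beta}{4\beta-\gamma}$-averaged.*

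### 2.1 The ring problem

Outside Hilbert space, there are several inequivalent substitutes for the resolvent of a monotone operator. We use operators that qualify simultaneously as $\frac12$-averaged operators, nearest-point maps, and resolvents of $m$-accretive operators.

Let $m\ge4$ be even, and let $C_k\in\mathcal C_\beta(X)$ for $k\in\mathbb Z/m\mathbb Z$. Consider the problem

$$
\text{find } v\in X\quad\text{such that}\quad \sum_kC_kv=0. \tag{2}
$$

Give $X^m$ the $\ell_p$-sum norm for any $p\in[1,\infty]$, and set $(Cz)_k=C_kz_k$. Then $C\in\mathcal C_\beta(X^m)$. Let $R_B$ exchange coordinates $2j$ and $2j+1$, and let $R_A$ exchange coordinates $2j+1$ and $2j+2$, for all $j$. Both are isometries. The operators

$$
P_A=\tfrac12(I+R_A),\qquad P_B=\tfrac12(I+R_B)
$$

average neighboring coordinates along alternate edges of a ring. They are $\frac12$-averaged projections. They are also nearest-point maps: if $R_Ay=y$, then $\|z-P_Az\|=\frac12\|(I-R_A)(z-y)\|\le\|z-y\|$, and likewise for $P_B$.

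Define $Ax=\ker P_A$ for $x\in\operatorname{ran}P_A$ and $Ax=\emptyset$ otherwise, and define $B$ likewise. Then $J_{\gamma A}=P_A$ and $J_{\gamma B}=P_B$ for all $\gamma>0$, so $A$ and $B$ are $m$-accretive. In the Hilbert case with $p=2$, they are normal cone operators of subspaces.

The intersection of the two ranges consists of the constant vectors, and the sum of the two kernels consists of the vectors with coordinate sum zero. Hence the zeros of $A+B+C$ are the vectors $(v,\dots,v)$ with $v$ solving (2). The DYS operator is

$$
T=T_0-\gamma P_ACP_B,\qquad T_0=\tfrac12(I+R_AR_B), \tag{3}
$$

and (1) shows that $P_Bz$ is a zero of $A+B+C$ whenever $Tz=z$.

We have $(R_AR_Bz)_k=z_{k-2}$ for even $k$ and $(R_AR_Bz)_k=z_{k+2}$ for odd $k$. Write $\varphi=2\pi/m$. As an $m\times m$ matrix, $T_0$ is therefore normal, with eigenvalues

$$
\tfrac12(1+e^{2il\varphi})=\cos(l\varphi)e^{il\varphi},\qquad l=0,\dots,\tfrac m2-1, \tag{4}
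$$

each of multiplicity two.

## 3. Tight stepsize order for Davis–Yin splitting

In a Hilbert space, Fact 3 permits every stepsize below $2\beta$, whatever the value of $m$. We show that no stepsize works for all $m$ in a non-Euclidean space.

**Theorem 1.** *Let $X$ be non-Euclidean. There are $K>0$, $\rho_0\in(0,1)$, and $m_0$, depending only on $X$, with the following property. For every even $m\ge m_0$, every $\beta>0$, and every $\gamma\ge K\beta/m^2$, there are linear operators $C_k$ on $X$ with*

$$
\|I-2\beta C_k\|\le1-\rho_0\frac{K\beta}{\gamma m^2}<1
$$

*such that the operator (3), restricted to a finite-dimensional invariant subspace, has a complex eigenvalue $\zeta$ with*

$$
\operatorname{Re}\zeta>1+\frac{4\pi^2}{m^2}.
$$

*Consequently, there is a starting point from which the iteration (1) diverges geometrically for every $\lambda>0$.*

Problem (2) is benign in these examples. Its only solution is $0$, and the iteration $v\mapsto v-\frac{2\beta}m\sum_kC_kv$ converges to it linearly. Since the obstruction is an eigenvalue, no change of norm makes any relaxation of $T$ nonexpansive.

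At $\gamma=K\beta/m^2$, the bound $1-\rho_0$ on the contraction factor does not depend on $m$. The next result shows that the order $m^{-2}$ cannot then be improved.

**Theorem 2.** *Suppose $X$ has a Hilbert space norm $|\cdot|$ with $\|x\|\le|x|\le D\|x\|$. Let $m\ge4$ be even, let $\rho\in(0,1)$, and let each $I-2\beta C_k$ be $(1-\rho)$-Lipschitz, not necessarily linear. If*

$$
0<\gamma\le\frac{\rho\beta}{Dm^2},\qquad 0<\lambda\le1,
$$

*then the iteration (1) for the ring problem converges linearly to a fixed point from every starting point.*

Let $\Gamma_\rho(m)$ be the supremum of all $\Gamma$ such that the iteration for the ring problem with $\lambda=1$ converges for all $\gamma\in(0,\Gamma)$, all starting points, and all $C_k$ for which $I-2\beta C_k$ is $(1-\rho)$-Lipschitz. Fact 3 and the two theorems immediately give a dichotomy.

**Corollary 1.** *Let $X$ be finite-dimensional. If $X$ is Euclidean, then $\Gamma_\rho(m)\ge2\beta$. Otherwise, for $0<\rho\le\rho_0$ and even $m\ge m_0$,*

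$$
\frac\rho D\cdot\frac{\beta}{m^2}\le\Gamma_\rho(m)\le K\cdot\frac{\beta}{m^2}.
$$

The example of Theorem 1 depends on $\gamma$. In infinite dimensions, this dependence can be removed.

**Corollary 2.** *Let $p\in[1,\infty]$ with $p\ne2$. On $\ell_p$, there are coordinate permutations $R_A,R_B$ of order two and a linear $C\in\mathcal C_1(\ell_p)$ such that the iteration (1), with resolvents $\frac12(I+R_A)$ and $\frac12(I+R_B)$, has a geometrically divergent orbit for every $\gamma>0$ and every $\lambda>0$.*

### 3.1 Proof of Theorem 1

By Fact 1, $X$ contains a non-Euclidean plane $E$, which we identify with $\mathbb R^2$. Write $e(t)=(\cos t,\sin t)^{\mathsf T}$. Call $(t,h)\in\mathbb R\times E$ a *descent pair* if $\|e(t)-sh\|\le\|e(t)\|$ for some $s>0$.

The proof has three steps. In Step 1, we derive a matrix identity from the non-Euclidean geometry. In Step 2, we use it to define the $C_k$. In Step 3, we show that they push an eigenvalue of $T_0$ across the line $\operatorname{Re}\zeta=1$.

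**Step 1.** We claim that there are finitely many descent pairs $(t_j,h_j)$ with

$$
\sum_jh_je(t_j)^{\mathsf T}=-3I. \tag{5}
$$

The finite sums of this form make up a convex cone in $\mathbb R^{2\times2}$. Assume for contradiction that it is not the whole space. Then there is a matrix $G\ne0$ such that $h^{\mathsf T}Ge(t)\ge0$ for all descent pairs.

The function $g(t)=\|e(t)\|$ is positive, periodic, and Lipschitz. Wherever $g$ is differentiable, the norm has gradient $ge+g'e'$ at $e(t)$. Every $h$ with $h^{\mathsf T}(ge+g'e')>0$ gives a descent pair, so $Ge$ is a nonnegative multiple of $ge+g'e'$.

Write $G=G_0+bJ$, where $G_0$ is symmetric and $J$ is rotation by $\pi/2$, and put $q=e^{\mathsf T}G_0e$. In the orthonormal basis $e,e'$, the vector $Ge$ has coordinates $q$ and $q'/2+b$. Therefore

$$
q\ge0,\qquad \frac{q'}2+b=q\,\frac{g'}g\quad\text{almost everywhere.} \tag{6}
$$

Since $g'/g$ is bounded, continuity gives $|q'/2+b|\le cq$ everywhere, for some constant $c$.

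Suppose $q$ vanishes at some point. That point is a minimum, so $q'$ vanishes there too, and hence $b=0$. Then $|q'|\le2cq$, and Grönwall's inequality gives $q\equiv0$. This means $G=0$, which is excluded.

Thus $q>0$. Dividing (6) by $q$ and integrating over a period gives $b=0$. Now (6) says that $g^2$ is a constant multiple of $q$, so $E$ is Euclidean. This contradiction proves (5).

**Step 2.** Choose $s_j>0$ with $\|e(t_j)-s_jh_j\|\le\|e(t_j)\|$. Let $N_j\colon X\to X$ be a rank-one contraction from $e(t_j)$ to $e(t_j)-s_jh_j$, and put $Q_j=(I-N_j)/s_j$. Then $Q_j$ maps $E$ into $E$, and $Q_je(t_j)=h_j$. By (5), the linear map

$$
\mathcal M_0\colon\mathbb C^{2\times2}\to\mathbb C^{2\times2},\qquad\mathcal M_0V=\sum_jQ_jVe(t_j)e(t_j)^{\mathsf T}
$$

has the eigenvalue $-3$, with eigenvector $V=I$.

For small $\sigma>0$, define a piecewise constant function on $\mathbb R/2\pi\mathbb Z$ and an associated linear map by

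$$
Q(t)=\sigma I+\frac{2\pi}\sigma\sum_j\mathbf 1_{[t_j,t_j+\sigma]}(t)\,Q_j,\qquad
\mathcal MV=\frac1{2\pi}\int_0^{2\pi}Q(t)Ve(t)e(t)^{\mathsf T}dt.
$$

As $\sigma\to0$, we have $\mathcal M\to\mathcal M_0$. Fix $\sigma$ so small that $\mathcal M$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu<-2$.

We can write $Q(t)=\sigma I+\sum_jw_j(t)(I-N_j)$ with $0\le w_j(t)\le2\pi/(\sigma s_j)$. Put $\bar w=\sigma+\sum_j2\pi/(\sigma s_j)$. For $0<s\le1/\bar w$,

$$
\|I-sQ(t)\|\le\Big(1-s\sigma-s\sum_jw_j(t)\Big)+s\sum_jw_j(t)=1-s\sigma.
$$

Set

$$
K=8\pi^2\bar w,\qquad\rho_0=\frac\sigma{\bar w},\qquad C_k=\frac{\varphi^2}\gamma Q(k\varphi).
$$

Taking $s=2\beta\varphi^2/\gamma=K\beta/(\gamma m^2\bar w)$ gives the stated bound on $\|I-2\beta C_k\|$.

**Step 3.** The subspace $E^m$ is invariant under $T$. Equip its complexification $(\mathbb C^2)^m$ with the auxiliary inner product $\frac1m\sum_k\langle z_k,y_k\rangle$, for which $P_A$ and $P_B$ are orthogonal projections. We have

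$$
T=T_0-\varphi^2W,\qquad W=P_A\operatorname{diag}\big(Q(k\varphi)\big)P_B.
$$

Here $W$ is bounded uniformly in $m$ and does not depend on $\beta$ or $\gamma$.

Let $H_1$ be the eigenspace of $T_0$ for $\zeta_0=\cos(\varphi)e^{i\varphi}$, and let $H_2=H_1^\perp$. By (4), $H_1$ has dimension four, and the other eigenvalues lie at distance at least $\sin\varphi$ from $\zeta_0$. Define

$$
a_k=\begin{cases}e^{-ik\varphi}(1,i)^{\mathsf T}&k\text{ even},\\ e^{ik\varphi}(1,-i)^{\mathsf T}&k\text{ odd}.\end{cases}
$$

For $V\in\mathbb C^{2\times2}$, the vector $\iota V=(Va_k)_k$ satisfies $R_AR_B\,\iota V=e^{2i\varphi}\iota V$. Since $\frac1m\sum_ka_ka_k^*=I$, the map $\iota$ is an isometry from $\mathbb C^{2\times2}$, with the Frobenius inner product, onto $H_1$.

Direct calculation gives $\frac12(a_k+a_{k\pm1})=e(k\varphi)+\mathcal O(\varphi)$. Hence, for fixed $U$ and $V$,

$$
\langle W\iota V,\iota U\rangle=\frac1m\sum_k\big\langle Q(k\varphi)Ve(k\varphi),Ue(k\varphi)\big\rangle+\mathcal O(\varphi)\longrightarrow\langle\mathcal MV,U\rangle
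$$

as $m\to\infty$. Write $W_{ij}$ for the blocks of $W$ with respect to $H_1\oplus H_2$. We have shown that $W_{11}\to\mathcal M$ under the identification $\iota$.

Let $\nu$ range over a fixed open disk centered at $\mu$ and contained in $\{\operatorname{Re}\nu<-2\}$, and put $\zeta=\zeta_0-\varphi^2\nu$. The lower right block of $T-\zeta I$ is

$$
Z(\nu)=(T_0-\zeta_0I)|_{H_2}+\varphi^2(\nu I-W_{22}).
$$

Since $T_0$ is normal, $Z(\nu)$ is invertible for large $m$, with $\|Z(\nu)^{-1}\|=\mathcal O(1/\varphi)$ uniformly on the disk. Its Schur complement, divided by $\varphi^2$, is

$$
\nu I-W_{11}-\varphi^2W_{12}Z(\nu)^{-1}W_{21}.
$$

This $4\times4$ matrix is holomorphic in $\nu$ and converges uniformly to $\nu I-\mathcal M$. By Hurwitz's theorem, its determinant has a zero in the disk for all large $m$. The corresponding $\zeta$ is an eigenvalue of $T$, and

$$
\operatorname{Re}\zeta>\cos^2\varphi+2\varphi^2\ge1+\varphi^2.
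$$

Finally, take $z^0\ne0$ in the real span of the real and imaginary parts of an eigenvector. Then $\|z^j\|$ is bounded below by a positive multiple of $|1-\lambda+\lambda\zeta|^j\ge(1+\lambda\varphi^2)^j$. ∎

### 3.2 Proof of Theorem 2

Equip $X^m$ with the Hilbert norm $|z|_2=(\frac1m\sum_k|z_k|^2)^{1/2}$. Decompose $z$ orthogonally as

$$
z_k=v+(-1)^kv'+w_k,\qquad\sum_kw_k=\sum_k(-1)^kw_k=0.
$$

The projections $P_A,P_B$ fix the first component, annihilate the second, and preserve the subspace of the third. By (4), $T_0$ fixes the first two components and has norm at most $\cos\varphi$ on the third. Thus $T$ leaves $v'$ unchanged and maps $v$ to

$$
v-\frac\gamma m\sum_kC_k\big(v+(P_Bw)_k\big).
$$

Put $a=\gamma/(2\beta)\le1$. In the norm of $X$, the operator $I-\gamma C_k$ is $(1-a\rho)$-Lipschitz and $\gamma C_k$ is $2a$-Lipschitz. For two points with the same $v'$, let $\xi=\|v-\tilde v\|$ and $\omega=|w-\tilde w|_2$. The corresponding quantities for their images under $T$ satisfy

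$$
\xi^+\le(1-a\rho)\xi+2a\omega,\qquad\omega^+\le\omega\cos\varphi+2aD(\xi+\omega).
$$

The first inequality follows by changing $v$ and then $w$, and the second follows from (3). With $\sigma=\rho/(4D)$, we get

$$
\xi^++\sigma\omega^+\le\Big(1-\frac{a\rho}2\Big)\xi+\Big(\cos\varphi+\frac{10aD}\rho\Big)\sigma\omega.
$$

Now $\cos\varphi=1-2\sin^2(\pi/m)\le1-8/m^2$, while $10aD/\rho\le5/m^2$. So $T$ is a strict contraction in the complete metric $\xi+\sigma\omega$ on each affine subspace where $v'$ is constant. The same holds for $(1-\lambda)I+\lambda T$, and Banach's fixed-point theorem applies. ∎

### 3.3 Proof of Corollary 2

Take $X=\ell_p^2$ and $\beta=1$, so that $X^m=\ell_p^{2m}$. For each $\gamma_0>0$, Theorem 1 with $m$ large gives a problem whose DYS operator has an eigenvalue of real part greater than $1$. By continuity of eigenvalues, the same problem has this property for all $\gamma$ in an open neighborhood of $\gamma_0$. A sequence of such neighborhoods covers $(0,\infty)$. Take the $\ell_p$-direct sum of the corresponding problems, and for a given $\gamma$, start the iteration in a block that diverges. ∎

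## 4. Tight lower bound for the composition of averaged operators

Fix $\theta_1,\theta_2\in(0,1)$. Call $\theta$ *admissible* for $X$ if $T_2T_1$ is $\theta$-averaged whenever each $T_i\colon X\to X$ is $\theta_i$-averaged. Let $\theta_X$ be the infimum of the admissible values. By Fact 2, $\theta_X<1$. In Hilbert space, the results of [10, 15] give the value

$$
\theta_H=\frac{\theta_1+\theta_2-2\theta_1\theta_2}{1-\theta_1\theta_2}.
$$

**Theorem 3.** *There are $c,c',\delta_0>0$, depending only on $\theta_1$ and $\theta_2$, such that the following hold.*

*(a) Every real normed space $X$ of dimension at least two satisfies $\theta_X\ge\theta_H+c\,\delta(X)^2$.*

*(b) For every $\delta\in(0,\delta_0]$, there is a normed plane $X$ with $\delta(X)=\delta$ and $\theta_X\le\theta_H+c'\delta^2$.*

The planes in (b) change the composition coefficient by arbitrarily little, yet Theorem 1 applies to each of them.

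Throughout this section, the constants in $\mathcal O(\cdot)$ and $\lesssim$ depend only on $\theta_1$ and $\theta_2$.

### 4.1 Reduction to a line

For $\theta\in(\theta_2,1)$, put $s=\theta_1(1-\theta_2)/(\theta-\theta_2)$. Given $x,u\in X$, write $p_a=x+a(u-x)$. For a function $G$, define

$$
D_\theta(G)=(\theta-\theta_2)G(p_s)-\theta_1G(p_1)+\theta_2G(p_{\theta_1})-(\theta-\theta_1)G(p_0).
$$

**Lemma 1.** *A value $\theta\in(\theta_2,1)$ is admissible if and only if $D_\theta(\|\cdot\|)\le0$ for all unit vectors $x,u$.*

*Proof.* Write $T_i=(1-\theta_i)I+\theta_iN_i$. Take two distinct points, and divide all differences by their distance. Let $x$ be their difference, and let $u$ and $v$ be the differences of their images under $N_1$ and $N_2T_1$. Then $\|x\|=1$, $\|u\|\le1$, and $\|v\|\le\|p_{\theta_1}\|$. Rank-one contractions realize every such triple.

The difference of the images under $T_2T_1-(1-\theta)I$ is $(\theta-\theta_2)p_s+\theta_2v$, and admissibility means that its norm never exceeds $\theta$. Maximizing over $v$ turns this condition into

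$$
(\theta-\theta_2)\|p_s\|+\theta_2\|p_{\theta_1}\|\le\theta.
$$

The left side is convex in $u$, so it suffices to consider $\|u\|=1$. ∎

The functional $D_\theta$ annihilates affine functions. Since $\theta_H-\theta_2=\theta_1(1-\theta_2)^2/(1-\theta_1\theta_2)$, every quadratic form $Q$ satisfies

$$
D_\theta(Q)=-\theta_1(1-\theta_1\theta_2)\frac{\theta-\theta_H}{\theta-\theta_2}\,Q(u-x). \tag{7}
$$

For unit vectors $x,u$, the identity $r^2=2r-1+(r-1)^2$ gives

$$
D_\theta(\|\cdot\|^2)=2D_\theta(\|\cdot\|)+(\theta-\theta_2)(\|p_s\|-1)^2+\theta_2(\|p_{\theta_1}\|-1)^2. \tag{8}
$$

At $\theta=\theta_H$, the value of $s$ is $s_H=(1-\theta_1\theta_2)/(1-\theta_2)>1$. For $g\colon\mathbb R\to\mathbb R$, define

$$
\Lambda_\varepsilon g(t)=(\theta_H-\theta_2)g(t+s_H\varepsilon)-\theta_1g(t+\varepsilon)+\theta_2g(t+\theta_1\varepsilon)-(\theta_H-\theta_1)g(t).
$$

By (7), this expression annihilates quadratic polynomials. It is therefore a positive multiple of the third divided difference of $a\mapsto g(t+a\varepsilon)$ at $0,\theta_1,1,s_H$. The B-spline representation of divided differences [8] gives $b>0$ and a continuous probability density $\chi$, supported in $[0,s_H]$, such that

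$$
\Lambda_\varepsilon g(t)=b\varepsilon^3\int g'''(t+a\varepsilon)\chi(a)\,da
$$

for smooth $g$ and either sign of $\varepsilon$.

Let $M$ be the convolution of $\chi$ with its reflection. It is an even, continuous probability density supported in $[-s_H,s_H]$, and $M(0)>0$. For $\varepsilon>0$, put $S_\varepsilon g(t)=\int g(t+a\varepsilon)M(a)\,da$. Then

$$
b\varepsilon^3(S_\varepsilon g)'''(t)=\int\Lambda_\varepsilon g(t-a\varepsilon)\chi(a)\,da=-\int\Lambda_{-\varepsilon}g(t+a\varepsilon)\chi(a)\,da.
$$

By approximation, this identity holds, and $S_\varepsilon g$ is $C^3$, for every continuous $g$. With $L=s_H+1$, we conclude that

$$
\max\{\Lambda_\varepsilon g,\Lambda_{-\varepsilon}g\}\le y\ \text{ on }[t-L\varepsilon,t+L\varepsilon]\quad\Longrightarrow\quad|(S_\varepsilon g)'''(t)|\le\frac y{b\varepsilon^3}. \tag{9}
$$

### 4.2 Proof of Theorem 3(a)

Suppose first that $X$ is Euclidean. For unit vectors $x,u$, we have $\|p_a\|^2=1+a(a-1)\|u-x\|^2$. If $\theta_2<\theta<\theta_H$, then (7) and (8) give $D_\theta(\|\cdot\|)>0$ for $u\ne x$ close to $x$. Thus $\theta_X\ge\theta_H$, as in [10].

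It remains to prove that

$$
\delta(X)\lesssim\sqrt\eta\quad\text{whenever }\eta>0\text{ and }\theta=\theta_H+\eta\text{ is admissible.} \tag{10}
$$

Indeed, letting $\eta$ decrease to $\max\{\theta_X-\theta_H,0\}$ then proves (a) when $\delta(X)>0$. Since $\delta(X)\le1$, we may assume that $\eta$ is small.

Fix linearly independent $v,w\in X$. By John's theorem, we can identify their span with $\mathbb R^2$ so that $|p|\le\|p\|\le2|p|$, where $|\cdot|$ is the standard norm. The four lines spanned by $v,w,v+w,v-w$ leave an angular gap of at least $\pi/4$. After a rotation, all four therefore have slopes in $[-3,3]$. Define

$$
f(t)=\|(1,t)\|.
$$

This function is convex, $2$-Lipschitz, and at least $1$. Write $f'$ for its right derivative.

In Step 1, we bound third differences of $f$. In Step 2, we deduce that $f$ behaves like a smooth function at scale $\sqrt\eta$. In Step 3, we show that $f^2$ is close to a quadratic polynomial.

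**Step 1.** Let $|t|\le5$ and $0<|\varepsilon|\le\varepsilon_0$, where $\varepsilon_0\le1/(10L)$ is a small constant. Take

$$
x=\frac{(1,t)}{f(t)},\qquad u=\frac{(1,t+\varepsilon)}{f(t+\varepsilon)}.
$$

For $0\le a\le s_H$, we have $p_a=\alpha_a(1,\tau_a)$, where

$$
\alpha_a=\frac1{f(t)}+\mathcal O(|\varepsilon|),\qquad\tau_a=t+\frac{a\varepsilon}{\alpha_af(t+\varepsilon)}=t+a\varepsilon+\mathcal O(\varepsilon^2).
$$

For small $\varepsilon_0$, we have $\alpha_a>0$ and $\tau_a\in U=[t-L|\varepsilon|,t+L|\varepsilon|]$.

Suppose $G(\alpha,\alpha\tau)=\alpha^dg(\tau)$ for $\alpha>0$, where $d\in\{1,2\}$, $g(t)=0$, and $g$ is $\omega$-Lipschitz on $U$. Then $G(p_a)=f(t)^{-d}g(t+a\varepsilon)+\mathcal O(\varepsilon^2\omega)$. Since $0\le s_H-s\lesssim\eta$, it follows that

$$
D_\theta(G)=f(t)^{-d}\Lambda_\varepsilon g(t)+\mathcal O\big((\varepsilon^2+\eta|\varepsilon|)\omega\big). \tag{11}
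$$

Apply this to $G=\|\cdot\|-\ell$, where $\ell$ is the linear functional with $\ell(1,\tau)=f(t)+f'(t)(\tau-t)$. We may take

$$
\omega=\omega(t,\varepsilon)=f'(t+L|\varepsilon|)-f'(t-L|\varepsilon|).
$$

Lemma 1 gives $D_\theta(G)\le0$, so

$$
\Lambda_\varepsilon f(t)\lesssim(\varepsilon^2+\eta|\varepsilon|)\,\omega(t,\varepsilon). \tag{12}
$$

Moreover, $\|p_a\|-1=G(p_a)-aG(u)$, so

$$
\big|\|p_a\|-1\big|\lesssim|\varepsilon|\,\omega(t,\varepsilon). \tag{13}
$$

**Step 2.** Define

$$
\varepsilon_n=2^{-n}\varepsilon_0,\qquad f_n=S_{\varepsilon_n}f,\qquad I_n=[-4-10L\varepsilon_n,\,4+10L\varepsilon_n],\qquad\kappa_n=\max_{I_n}f_n''.
$$

The distributional second derivative of $f$ is a positive measure $\mu$ of mass at most $4$, and

$$
f_n''(t)=\frac1{\varepsilon_n}\int M\Big(\frac{\tau-t}{\varepsilon_n}\Big)d\mu(\tau).
$$

Thus $\kappa_0\lesssim1$. Since $M$ is bounded below by a positive constant near $0$, every subinterval of $I_n$ of length at most $2L\varepsilon_n$ has $\mu$-measure $\mathcal O(\varepsilon_n\kappa_n)$. Combining this with (12) and (9), we get

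$$
|f_n'''|+|f_{n+1}'''|\lesssim(1+\eta/\varepsilon_n)\kappa_n \tag{14}
$$

at all points within distance $L\varepsilon_n$ of $I_{n+1}$.

Convolutions commute, so

$$
f_{n+1}-f_n=(f_{n+1}-S_{\varepsilon_n}f_{n+1})+(S_{\varepsilon_{n+1}}f_n-f_n).
$$

Differentiate and apply Taylor's theorem with (14). On $I_{n+1}$, this yields

$$
|f_{n+1}''-f_n''|\lesssim(\varepsilon_n+\eta)\kappa_n,\qquad|f_{n+1}'-f_n'|\lesssim\varepsilon_n(\varepsilon_n+\eta)\kappa_n, \tag{15}
$$

where the second estimate uses that $M$ is even. The first estimate gives $\kappa_{n+1}\le(1+c_0(\varepsilon_n+\eta))\kappa_n$ for a constant $c_0$. Hence $\kappa_n\lesssim e^{c_0\eta n}$.

From now on, fix $n$ with $\varepsilon_n\le\sqrt\eta<2\varepsilon_n$, and write $\varepsilon=\varepsilon_n$. Then $\eta n\lesssim1$, so for small $\eta$ we have $\kappa_{n+j}\lesssim(3/2)^j$ for all $j\ge0$. Therefore

$$
\sum_{j\ge0}\varepsilon_{n+j}(\varepsilon_{n+j}+\eta)\kappa_{n+j}\lesssim\varepsilon^2.
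$$

Since $f_j\to f$ uniformly, the preceding estimates give three conclusions on $[-4,4]$:

- $f-f_n$ is $\mathcal O(\varepsilon^2)$-Lipschitz.
- $f_n$ and its first three derivatives are $\mathcal O(1)$.
- $\omega(t,\pm\varepsilon)\lesssim\varepsilon$.

**Step 3.** Put $F=f^2$ and fix $|t|\le7/2$. Let $q$ be the second-order Taylor polynomial at $t$ of $(f_n+f(t)-f_n(t))^2$. By Step 2, $q$ has bounded coefficients, and $F-q$ vanishes at $t$ and is $\mathcal O(\varepsilon^2)$-Lipschitz on $U$. Let $Q$ be the quadratic form with $Q(1,\tau)=q(\tau)$.

Use the vectors $x,u$ of Step 1 with increment $\pm\varepsilon$. Since $\eta<4\varepsilon^2$, equation (7) gives $D_\theta(Q)=\mathcal O(\varepsilon^4)$. Applying (11) to $\|\cdot\|^2-Q$ then gives

$$
D_\theta(\|\cdot\|^2)=f(t)^{-2}\Lambda_{\pm\varepsilon}F(t)+\mathcal O(\varepsilon^4).
$$

By Lemma 1, (8), and (13), the left side is at most a constant times $\varepsilon^4$. Thus $\Lambda_{\pm\varepsilon}F\lesssim\varepsilon^4$ on $[-7/2,7/2]$, and (9) yields $|(S_\varepsilon F)'''|\lesssim\varepsilon$ on $[-3,3]$.

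Since $F$ is $\mathcal O(1)$-Lipschitz on $[-4,4]$, we also have $|F-S_\varepsilon F|\lesssim\varepsilon$ on $[-3,3]$. So $F$ is within $\mathcal O(\varepsilon)$ of a single quadratic polynomial on that interval. By homogeneity, there is a quadratic form $Q_0$ with

$$
\big|\|p\|^2-Q_0(p)\big|\lesssim\varepsilon\|p\|^2\qquad\text{for }p\in\{v,w,v+w,v-w\}.
$$

The parallelogram identity for $Q_0$ now gives

$$
\|v+w\|^2+\|v-w\|^2-2\|v\|^2-2\|w\|^2\lesssim\sqrt\eta\,(\|v\|^2+\|w\|^2).
$$

The left side vanishes for linearly dependent pairs, so (10) follows. ∎

### 4.3 Proof of Theorem 3(b)

On $\mathbb R^2$, define

$$
\|y\|^2=|y|^2+\delta R(y),\qquad R(y)=\frac{4y_1^2y_2^2}{|y|^2},\qquad R(0)=0.
$$

The function $R$ is even, homogeneous of degree two, and has a Lipschitz gradient. For small $\delta$, the function $\|\cdot\|^2-\frac12|\cdot|^2$ is therefore convex, and $\|\cdot\|$ is a norm. From $0\le R\le|\cdot|^2$, we get $\delta(X)\le\delta$. The two standard basis vectors give equality.

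Let $x,u$ be unit vectors of $X$, put $d=|u-x|$, and let $\theta=\theta_H+\eta$ with $\eta>0$ small. Strong convexity gives

$$
1-\|p_{\theta_1}\|\ge\tfrac12\big(1-\|p_{\theta_1}\|^2\big)\ge\tfrac14\theta_1(1-\theta_1)d^2.
$$

We also have $|D_\theta(R)|\lesssim\eta d^2+d^3$. For small $d$, this follows from Taylor's theorem at $x$ and (7). For the remaining $d$, it follows because $D_\theta(R)$ is bounded.

Substituting these estimates and (7) into (8), we obtain constants $c_1,c_2>0$ such that, for small $\delta$,

$$
2D_\theta(\|\cdot\|)\le d^2\big(-c_1\eta+c_2\delta d-c_1d^2\big).
$$

The right side is nonpositive for all $d$ when $\eta=c_2^2\delta^2/(4c_1^2)$. By Lemma 1, this value of $\theta$ is admissible. ∎
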